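\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title{On the Minimax Gain of Dual Control for\\ Fully Actuated Systems in Higher Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider minimax adaptive control of $x_{t+1}=Ax_t\pm u_t+w_t$ in $\R^n$, with full state measurements and no input penalty, when both the sign and the orthogonal matrix $A/\alpha$ are unknown. The optimal $\ell_2$-gain has been stated to be $\alpha+\sqrt{1+\alpha^2}$ in all dimensions. We disprove this and determine how the gain depends on $n$. For fixed $\alpha<1$ it tends to $1/(1-\alpha)$, and for fixed $\alpha>1$ it is $\alpha^n$ up to a factor polynomial in $n$, with or without randomization. For deterministic policies, an explicit formula is shown to be asymptotically exact as $n\to\infty$ throughout the range $\alpha\le1+O(1/n)$. At $\alpha=1$ it gives $(2/\pi+o(1))n$, and randomization can save at most a logarithmic factor there.
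\end{abstract}

\section{The Problem}
The following game was posed by Rantzer \cite{R25}.

\smallskip\noindent\textbf{Problem:}
\emph{Fix $\alpha>0$ and $n\ge1$. For which $\gamma>0$ is
\begin{align}
 J^*(x_0):=\inf_\mu\underbrace{\sup_{A,B}\,\sup_{w,T}\,\E\sum_{t=0}^T\left(|x_t|^2-\gamma^2|w_t|^2\right)}_{J_\mu(x_0)}
 \label{eq:J}
\end{align}
finite for all $x_0\in\R^n$? Here $AA^\top=\alpha^2I$, $B=\pm I$ and
\[
 x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t=\mu_t(\xi,x_0,\ldots,x_t,u_0,\ldots,u_{t-1}),
\]
where $\xi$ is a random seed.}
\smallskip

The maximizer knows $\mu$ but not $\xi$. Each $w_t$ is a measurable function of $x_0,\ldots,x_t,u_0,\ldots,u_t$ with finite second moment. We write $\gamma_n(\alpha)$ for the infimum of the values $\gamma$ in the problem, and $\bar\gamma_n(\alpha)\ge\gamma_n(\alpha)$ for the same infimum when only deterministic policies are allowed.

Building on the scalar results of Vinnicombe \cite{V04}, Theorem~1 of \cite{R25} states that the threshold is $\gamma_*:=\alpha+\sqrt{1+\alpha^2}$ for every $n$, with value $(\gamma_*^2+1)|x_0|^2/2$ at $\gamma=\gamma_*$. We show that this value is correct only for $n=1$, and we replace the threshold by results valid in higher dimensions.

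The closest earlier results on the dependence on $n$ are the lower bound $2^{\Omega(n)}$ of Chen and Hazan \cite{CH21}, proved for other model classes, and the gain bound of Chen, Ghai, Hazan and Megretski \cite{CGHM21}. The latter covers general invertible $B$, and gives $(\alpha n)^{O(n)}$ here for $\alpha\ge1$. The later paper \cite{R26} takes $A$ to be known, while Ho \cite{H26} solves a scalar problem with a peak criterion.

\section{Notation}
The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. For a finite set, $|\cdot|$ is its cardinality. The \emph{energy} of a sequence is the sum of its squared norms. Time intervals consist of integers, $m_+:=\max\{m,0\}$, and logarithms are natural. The adjugate of $G$ is $\adj G$, and an empty determinant equals one. The letter $C$ denotes absolute constants, which may change between occurrences.

\section{The Solution}
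Define
\[
 \Gamma_n(\alpha):=\left\|\begin{bmatrix}1&&&\\ \alpha&1&&\\ \vdots&\ddots&\ddots&\\ \alpha^n&\cdots&\alpha&1\end{bmatrix}\right\|.
\]
This is the gain of the uncontrolled system over $n+1$ steps. It is classical that $\Gamma_n(1)=\big(2\sin\frac{\pi}{4n+6}\big)^{-1}$.

\begin{thm}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] $\bar\gamma_n(\alpha)\ge\Gamma_n(\alpha)$ for all $n$ and $\alpha$. For every fixed $a\ge0$,
\[
 \lim_{n\to\infty}\ \sup_{0<\alpha\le1+a/n}\frac{\bar\gamma_n(\alpha)}{\Gamma_n(\alpha)}=1 .
\]
In particular, $\bar\gamma_n(1)=(2/\pi+o(1))n$.
\item[(ii)] For all $n\ge1$ and $\alpha\ge1$,
\[
 \frac{\alpha^n}{\sqrt n}\le\gamma_n(\alpha)\le\bar\gamma_n(\alpha)\le\alpha^n\min\left\{(2\alpha)^{C\log(2n)},\;C\sqrt n\,3^n\right\}.
\]
\item[(iii)] $\lim_{n\to\infty}\gamma_n(\alpha)=1/(1-\alpha)$ for $\alpha<1$, and $\gamma_n(1)\ge(n-1)/\log(2n^2)$.
\item[(iv)] For all $n$ and $\alpha$, the value at $\gamma=\gamma_*$ satisfies
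\[
 J^*(x_0)\ge\left(\frac{\gamma_*^2+1}{2}+\frac{n-1}{n}\,\alpha^4\right)|x_0|^2,
\]
with equality when $n=1$.
\end{enumerate}
\end{thm}

By (ii), $\log\gamma_n(\alpha)=n\log\alpha+O(\log n)$ for fixed $\alpha>1$, and $\gamma_n(\alpha)$ is of exact order $\alpha^n$ as $\alpha\to\infty$ with $n$ fixed. For every $\alpha>0$, the gain $\gamma_*$ is unattainable when $n$ is large. All upper bounds come from deterministic policies that know neither $B$ nor the size of $w$.

The lower bounds in (i)--(iii) are proved in Section~\ref{sec:lower}, the upper bounds in Sections~\ref{sec:critical} and~\ref{sec:unstable}, and (iv) in the Appendix.

\begin{rmk}
The step of \cite{R25} that fails is the min-max identity in its Theorem~4, whose proof leaves two inequalities unverified. In the notation used there, take $n=2$, $x=(0,1)^\top$ and $y(A,i)=2\alpha iA_{11}$. The right hand side is $2\alpha^2$. The choices $i=1$, $A=\alpha\operatorname{diag}(1,\pm1)$ show that the left hand side is at least $3\alpha^2$.
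\end{rmk}

\section{Fitting Past Data}
Put $x_{-1}=u_{-1}=0$. The \emph{residuals} of a model $(A,B)$ are $w_j=x_{j+1}-Ax_j-Bu_j$, so $w_{-1}=x_0$. Let
\[
 e_t(B)^2:=\min_{AA^\top=\alpha^2I}\sum_{j=-1}^{t-1}|w_j|^2,\qquad e_t:=\min_{B=\pm I}e_t(B),
\]
and let $(\hat A_t,\hat B_t)$ be a measurably selected minimizer. These errors are nondecreasing in $t$. We say that a deterministic policy \emph{has gain $\gamma$} if
\begin{align}
 \sum_{t=0}^T|x_t|^2\le\gamma^2e_T^2\label{eq:gain}
\end{align}
for all trajectories and all $T$. This implies $J_\mu(x_0)\le\gamma^2|x_0|^2$, hence $\bar\gamma_n(\alpha)\le\gamma$.

Given $\lambda>0$ and a starting time $s$, the novelty of $x_t$ for $t\ge s$ is measured by
\begin{align}
 h_t:=x_t^\top\Big(\lambda I+\sum_{j=s}^{t-1}x_jx_j^\top\Big)^{-1}x_t.\label{eq:h}
\end{align}
The following estimates are of a kind that is standard for least squares, see \cite{LW82}.

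\begin{prp}\label{prp:data}
If $(A,B)$ and $(A',B)$ both have residual energy at most $\delta^2$ before time $t$, then
\begin{align}
 |(A-A')x_t|^2\le4(\alpha^2\lambda+\delta^2)h_t.\label{eq:two}
\end{align}
With $z_t:=|x_t|^2/\lambda$, every finite set $\mathcal J\subset[s,\infty)$ and every $L\ge1$ satisfy
\begin{align}
 \prod_{t\in\mathcal J}(1+h_t)\le\det\Big(I+\frac1\lambda\sum_{t\in\mathcal J}x_tx_t^\top\Big)\le\sum_{\substack{F\subset\mathcal J\\|F|\le n}}\prod_{t\in F}z_t\le L^n\prod_{t\in\mathcal J}\Big(1+\frac{z_t}{L}\Big).\label{eq:det}
\end{align}
\end{prp}
\begin{proof}
The matrix $\Delta=A-A'$ has $\|\Delta\|\le2\alpha$ and $\sum_{j<t}|\Delta x_j|^2\le4\delta^2$. Hence $\Delta(\lambda I+\sum_{j=s}^{t-1}x_jx_j^\top)\Delta^\top$ has norm at most $4(\alpha^2\lambda+\delta^2)$, which gives \eqref{eq:two}. Deleting the terms $j\notin\mathcal J$ from \eqref{eq:h} can only increase $h_t$, and turns the first inequality of \eqref{eq:det} into an identity by the matrix determinant lemma. The determinant is the sum of all principal minors of the Gram matrix of the vectors $x_t/\sqrt\lambda$. Minors of order above $n$ vanish, and Hadamard's inequality bounds the others. The last inequality follows by expanding the product.
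\end{proof}

\section{Balancing Caution and Exploitation}
How far old data can be trusted depends on the unknown size of $w$. The next min-max result combines predictions made with different degrees of trust. Predictor $i$ announces that an outcome $y$ will fall in a set $Y_i$.

\begin{thm}\label{thm:minmax}
Let $D\subset\R^n$ be nonempty, compact and convex, and suppose that $0<\eta\le1/4$ and $\kappa^\eta\le7/5$. For finitely many $i$, let $\omega_i,R_i>0$, $c_i\in\R^n$ and $Y_i=\{y\in D:|y-c_i|\le R_i\}$, where $\operatorname{diam}D\le\kappa R_i$. Then there is $p\in D$ such that
\[
 \sum_i\omega_ig_i(y)\le\sum_i\omega_i\quad\text{for all }y\in\R^n,\qquad
 g_i(y):=\begin{cases}(|y-p|/R_i)^\eta&\text{if }y\in Y_i,\\ 1/2&\text{otherwise.}\end{cases}
\]
\end{thm}
\begin{proof}
For each nonempty index set $F$, define $\rho_F>0$ by
\[
 \sum_{i\in F}\omega_i(\rho_F/R_i)^\eta+\frac12\sum_{i\notin F}\omega_i=\sum_i\omega_i.
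\]
Consider the compact set of pairs $(F,y)$ with $y\in\bigcap_{i\in F}Y_i$. If it is empty, any $p\in D$ works. Otherwise let $p\in\R^n$ be the unique minimizer of $\phi(p):=\max_{(F,y)}|y-p|/\rho_F$. Then $p$ lies in the convex hull of the maximizing points $y$, since a small move towards this hull would otherwise decrease $\phi$. In particular $p\in D$. It remains to prove $\phi(p)\le1$.

Suppose that $\phi(p)>1$, and translate so that $p=0$. Write $0$ as a convex combination of maximizing points, multiply the coefficients by $|y|$ and normalize. This gives a random maximizing pair $(F,y)$ for which $\hat y:=y/|y|$ has mean zero. Put $\tilde g_i=(|y|/R_i)^\eta$ if $i\in F$, and $\tilde g_i=1/2$ otherwise. Since $|y|>\rho_F$, we have $\sum\omega_i\tilde g_i>\sum\omega_i$. We get a contradiction by showing that $\E\tilde g_i\le1$ for each $i$.

Let $\theta$ be the probability that $i\in F$. Then $|\E[\hat y1_{i\in F}]|=|\E[\hat y1_{i\notin F}]|\le1-\theta$.

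\smallskip\noindent\textbf{Case 1: $|c_i|\le2R_i$.} When $i\in F$ we have $|y|\le R_i+\hat y^\top c_i$, so concavity gives $\tilde g_i\le1+\eta\hat y^\top c_i/R_i$. Hence $\E\tilde g_i\le\theta+2\eta(1-\theta)+(1-\theta)/2\le1$.

\smallskip\noindent\textbf{Case 2: $|c_i|>2R_i$.} When $i\in F$, the angle between $y$ and $c_i$ is at most $30^\circ$. Therefore $\frac45\theta\le1-\theta$. Also $\tilde g_i\le\kappa^\eta\le\frac75$, so $\E\tilde g_i\le\frac75\theta+(1-\theta)/2\le1$.
\end{proof}

\section{Lower Bounds on the Optimal Gain}\label{sec:lower}
Fix a policy with $J_\mu(x_0)<\infty$. Bounds on the second moments of $w_0,\ldots,w_{t-1}$ then bound those of $x_t$ and, by considering $w_t=0$, those of $u_t$. All disturbances used here and in the Appendix satisfy $|w_t|\le\mathrm{const}\cdot(1+|x_t|+|u_t|)$. By induction, they are admissible, with moments bounded uniformly in $(A,B)$. We may therefore bound $J_\mu$ from below by averaging over choices of $(A,B,w)$ made independently of $\xi$.

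In this section $B=I$, and the maximizer opens with $w_0=\bar x-Ax_0-u_0$. This moves the state to a prescribed $\bar x$ without revealing anything about $A$. We restart the clock there, so that $x_0=\bar x$. As $|\bar x|\to\infty$, every continuation satisfies
\begin{align}
 \E\sum_{t=0}^T\left(|x_t|^2-\gamma^2|w_t|^2\right)\le\gamma^2|\bar x|^2+O(|\bar x|).\label{eq:kick}
\end{align}

\begin{prp}\label{prp:det}
$\bar\gamma_n(\alpha)\ge\Gamma_n(\alpha)$.
\end{prp}
\begin{proof}
As in the deterministic bound of \cite{CH21}, we construct $A$ along the trajectory. Let $\omega_0,\ldots,\omega_n\ge0$ and $\bar x=\omega_0v_0$ with $|v_0|=1$. Suppose that $v_0,\ldots,v_t$ are orthonormal and that their span contains $x_0,\ldots,x_t$. If $t<n-1$, choose a unit vector $v_{t+1}$ orthogonal to this span, such that the component of $u_t$ orthogonal to the span is a nonnegative multiple of $v_{t+1}$. If $t=n-1$, choose $v_n=\pm v_0$ with $v_n^\top u_{n-1}\ge0$. In both cases set $Av_t=\alpha v_{t+1}$ and $w_t=\omega_{t+1}v_{t+1}$.

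The resulting $A$ is admissible, and it reproduces this trajectory because $\mu$ is deterministic. Moreover $v_{t+1}^\top x_{t+1}\ge\alpha v_t^\top x_t+\omega_{t+1}$, so $|x_t|\ge\sum_{j\le t}\alpha^{t-j}\omega_j$. The matrix defining $\Gamma_n$ has a positive leading right singular vector. Taking $\omega$ to be a large multiple of it in \eqref{eq:kick} gives $\gamma\ge\Gamma_n(\alpha)$.
\end{proof}

Against a randomized policy, $A$ cannot be adapted to the inputs. We use a random $A$ and a determinant that accounts for the effect of exploration.

\begin{thm}[Lower bound]\label{thm:lower}
If $\gamma>1$ and \eqref{eq:J} is finite, then
\begin{align}
 \gamma^2\ge1+\alpha^2\Big(1-\frac mn\Big)\Big(\frac{\alpha\gamma}{\gamma-1}\Big)^{2m},\qquad m=0,\ldots,n-1.\label{eq:lower}
\end{align}
\end{thm}
\begin{proof}
Let $A/\alpha$ be Haar distributed on the orthogonal group. Let $V_t$ be the span of $x_0,\ldots,x_{t-1}$, and $r_t$ the projection of $x_t$ on $V_t^\perp$. Choose $w_t=Ar_t/(\gamma-1)$ for $t<m$ and $w_t=0$ afterwards. Put $\rho=\alpha\gamma/(\gamma-1)$.

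The $\sigma$-field $\mathcal F_t$ generated by $\xi,Ax_0,\ldots,Ax_{t-1}$ determines all states and inputs up to time $t$. Given $\mathcal F_t$, the restriction of $A/\alpha$ to $V_t^\perp$ is a uniformly distributed isometry onto $(AV_t)^\perp$. This is the standard property of adaptive queries to a Haar matrix, see \cite[Section~3.1]{DEM26}. Thus, for $t<m$,
\[
 x_{t+1}=\rho|r_t|q_t+(\text{an $\mathcal F_t$-measurable vector}),
\]
where, if $r_t\neq0$, the vector $q_t=Ar_t/|Ar_t|$ is conditionally uniform on the unit sphere of $(AV_t)^\perp$. For $t=m$ the same holds with $\alpha$ in place of $\rho$. Consequently
\[
 \E|x_{t+1}|^2\ge\rho^2\E|r_t|^2=\gamma^2\E|w_t|^2\quad(t<m),\qquad \E|x_{m+1}|^2\ge\alpha^2\E|r_m|^2.
\]
By \eqref{eq:kick}, it now suffices to prove that $\E|r_m|^2\ge\rho^{2m}(1-m/n)|\bar x|^2$.

If $x_0,\ldots,x_t$ are linearly independent, let $M_t$ represent the orthogonal projection from $(AV_t)^\perp$ to $V_{t+1}^\perp$ in orthonormal bases, and put
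\[
 \Phi_t:=|r_t|^2\det(M_tM_t^\top).
\]
Otherwise put $\Phi_t=0$. Then $\Phi_0=|\bar x|^2$ and $0\le\Phi_t\le|r_t|^2$.

Suppose that $t<m$ and $\Phi_t>0$. Write $M=M_t$, which is $d\times(d+1)$ with $d=n-t-1$, and $q=q_t$. In coordinates, $r_{t+1}=\rho|r_t|Mq+b$ with $b$ determined by $\mathcal F_t$. If $r_{t+1}\ne0$, then $M_{t+1}M_{t+1}^\top$ is the compression of $G:=M(I-qq^\top)M^\top$ to $r_{t+1}^\perp$. In all cases, therefore,
\[
 \Phi_{t+1}=r_{t+1}^\top(\adj G)\,r_{t+1}.
\]
The matrix $\adj G$ is positive semidefinite and even in $q$. Hence the cross term has conditional mean zero and the term quadratic in $b$ is nonnegative. Finally, the matrix determinant lemma gives
\[
 (Mq)^\top(\adj G)Mq=\det(MM^\top)-\det G=\det(MM^\top)\,q^\top M^\top(MM^\top)^{-1}Mq.
\]
Since $M^\top(MM^\top)^{-1}M$ is a projection of rank $d$, we obtain
\[
 \E[\Phi_{t+1}\mid\mathcal F_t]\ge\rho^2\,\frac{n-t-1}{n-t}\,\Phi_t.
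\]
This also holds when $\Phi_t=0$. The product telescopes, and the proof is complete.
\end{proof}

Finiteness of \eqref{eq:J} persists when $\gamma$ increases, so $m=0$ shows that $\gamma_n>1$. The choice $m=n-1$ gives the lower bound in (ii). Now take $m=\lfloor n/2\rfloor$. If $\alpha<1$ and $1<\gamma<1/(1-\alpha)$, then $\rho>1$ and \eqref{eq:lower} fails for large $n$. Since $u=0$ has gain $1/(1-\alpha)$, the limit in (iii) follows. If $\alpha=1$, then $\rho\ge e^{1/\gamma}$, so $\gamma\log(2\gamma^2)\ge n-1$. Treating $\gamma\le n$ and $\gamma>n$ separately gives the rest of (iii).

\section{Upper Bound Near the Stability Boundary}\label{sec:critical}
Near $\alpha=1$ it is enough to wait until the state is well covered by past data, and then cancel a small part of it. Let $\epsilon=n^{-1/6}$. Call $t$ \emph{active} if $e_t>0$ and
\[
 x_t^\top\Big(I+\frac{\epsilon^2}{e_t^2}\sum_{j<t}x_jx_j^\top\Big)^{-1}x_t\le\frac{|x_t|^2}{64},
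\]
and \emph{idle} otherwise. The policy is
\begin{align}
 u_t=-\epsilon\hat B_t\hat A_tx_t\ \text{ at active times},\qquad u_t=0\ \text{ at idle times}.\label{eq:gentle}
\end{align}

\begin{thm}\label{thm:critical}
Fix $a>0$. As $n\to\infty$, the policy \eqref{eq:gentle} has gain $(1+o(1))\Gamma_n(\alpha)$, uniformly for $|\alpha-1|\le a/n$.
\end{thm}
\begin{proof}
Throughout, $n$ is large, and all $O(\cdot)$ and $o(\cdot)$ estimates depend only on $a$. Note that $\alpha^j=O(1)$ for $0\le j\le2n$ and that $\Gamma_n$ is of exact order $n$. We prove by induction on $T$ both \eqref{eq:gain} and
\begin{align}
 |x_T|\le P\sqrt n\,e_T,\label{eq:peak}
\end{align}
where $P$ depends only on $a$. Both are trivial for $T=-1$, with $e_{-1}=0$, and whenever $e_T=0$. Otherwise put $\delta=e_T$, $f=\delta/\epsilon^2$ and $(A,B)=(\hat A_T,\hat B_T)$, with residuals $w$. Let $t_0$ be the first time with $e_{t_0}\ge\epsilon\delta$. We examine the times $t\in[t_0,T)$, for which $\delta^2\le e_t^2/\epsilon^2\le\delta^2/\epsilon^2$.

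\emph{Idle times.} Take $s=0$ and $\lambda=\delta^2/\epsilon^2$ in \eqref{eq:h}. Since $\lambda h_t$ is nondecreasing in $\lambda$, idle times have $h_t\ge z_t/64$. By \eqref{eq:det},
\[
 \sum_{t\text{ idle}}\log\frac{1+z_t/64}{1+z_t/L}\le n\log L.
\]
With $L=128$ this gives $\sum\min\{z_t,1\}=O(n)$, so the idle states with $|x_t|\le f$ have energy $O(nf^2)$. With $L=\epsilon^{-2}$, all terms are nonnegative and those with $|x_t|>f$ exceed $\log(L/128)$. Hence at most $(1+o(1))n$ idle times have $|x_t|>f$.

\emph{Active times.} By \eqref{eq:two} with $\lambda=e_t^2/\epsilon^2$, every model $(A',\hat B_t)$ with residual energy at most $\delta^2$ before $t$ satisfies $|(A'-\hat A_t)x_t|\le\alpha|x_t|/2$. If $\hat B_t=B$, this applies to $A$ and gives
\[
 |x_{t+1}|\le(1-\epsilon/2)\alpha|x_t|+|w_t|\le\rho|x_t|+|w_t|,\qquad\rho:=1-\epsilon/4\le\alpha.
\]
If the sign $-B$ is ever selected before $T$, let $\tau$ be the last such time and let $w'$ be the residuals of $(\hat A_\tau,-B)$. At an active time $t<\tau$ with $\hat B_t=-B$, subtracting the two model equations gives
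\[
 Ax_t=(1-2\epsilon)\hat A_\tau x_t+2\epsilon(\hat A_\tau-\hat A_t)x_t+w'_t-w_t.
\]
As $|Ax_t|=|\hat A_\tau x_t|=\alpha|x_t|$, it follows that $\epsilon\alpha|x_t|\le|w'_t-w_t|$. These states therefore have total energy at most $f^2$.

\emph{Unrolling.} Call the following times \emph{restarts}: $t_0-1$, the idle times with $|x_t|\le f$, and the active times $t<\tau$ with $\hat B_t=-B$. Call the remaining idle times \emph{neutral}, together with $\tau$ if it is active and $\tau\ge t_0$. There are $m\le(1+o(1))n$ neutral times. The inequality $|x_{t+1}|\le a_t|x_t|+|w_t|$ holds with $a_t=2$ at restarts, with $a_t=\alpha$ at neutral times, except for one possible extra factor $1+\epsilon$ at $\tau$, and with $a_t=\rho$ at all other times.

For $t_0-1\le i<t\le T$, put $G_{ti}=\alpha^{t-i-1-\nu}\rho^\nu$, where $\nu$ is the number of non-neutral times in $(i,t)$. Then $G_{ti}=O(\rho^\nu)$. If $s$ is the last restart before $t$, then
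\begin{align}
 \frac{|x_t|}{1+\epsilon}\le2G_{ts}|x_s|+\sum_{i=t_0-1}^{t-1}G_{ti}|w_i|.\label{eq:unroll}
\end{align}
Each row of $G$ has energy $O(m+1/\epsilon)=O(n)$. By induction $|x_{t_0-1}|\le\epsilon P\sqrt n\,\delta$, while other restarts have $|x_s|\le f\le\sqrt n\,\delta$. Thus $|x_T|\le P_0(1+\epsilon P)\sqrt n\,\delta$ with $P_0$ depending only on $a$. This proves \eqref{eq:peak} for $P=2P_0$.

If $m_s$ neutral times lie between a restart $s$ and the next one, then $s$ contributes energy $O(|x_s|^2(m_s+1/\epsilon))$ to the first term of \eqref{eq:unroll}. The total is $O(\epsilon^2n^2\delta^2+nf^2/\epsilon)=o(n^2)\delta^2$.

\emph{The norm of $G$.} Call a nonempty interval $(i,t)$ \emph{dense} if $\nu\le\epsilon(t-i-1)$. Entries of $G$ belonging to the other intervals are $O(\rho^{\epsilon(t-i-1)})$, so they form a matrix of norm $O(\epsilon^{-2})=o(n)$. Let $U$ be the union of the dense intervals. A minimal subcover covers each point at most twice, so $|U|\le m+2\epsilon|U|$ and $|U|\le(1+o(1))n$. Index rows by $t-1$ and columns by $i+1$. The entries of dense intervals then form a block diagonal matrix, with one block for each maximal interval in $U$. Since $0\le G_{ti}\le\alpha^{t-i-1}$, each block has norm at most $\Gamma_{|U|}$. Furthermore $\Gamma_{|U|}\le\Gamma_n+o(n)$, because the additional rows have Frobenius norm $o(n)$. Hence $\|G\|\le\Gamma_n+o(n)$.

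Using the induction hypothesis for the times before $t_0$, we conclude that
\[
 \Big(\sum_{t=0}^T|x_t|^2\Big)^{1/2}\le\epsilon\gamma\delta+(\Gamma_n+o(n))\delta,
\]
where the $o(n)$ term is independent of $T$ and $\gamma$. The induction closes with $\gamma=(\Gamma_n+o(n))/(1-\epsilon)$.
\end{proof}

To finish (i), let $a>1$ and $\alpha\le1-a/n$. The policy $u=0$ has gain $1/(1-\alpha)$, while testing with constant vectors gives
\[
 \Gamma_n(\alpha)\ge\sum_{j\ge0}\alpha^j\Big(1-\frac{j}{n+1}\Big)\ge\frac{1-1/a}{1-\alpha}.
\]
Since Theorem~\ref{thm:critical} holds for arbitrarily large $a$, (i) follows.

\section{Upper Bounds for Unstable Systems}\label{sec:unstable}
Let $\alpha\ge1$. We double a disturbance budget whenever the data refute it, as in \cite{CGHM21}. Restarting the learning at such times could multiply an already large state by $\alpha^n$ once more. Instead, we combine ridge predictors through Theorem~\ref{thm:minmax}. The idea of multiplicative weights over predictors started at every time is taken from online learning \cite{HS09}.

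Assume that $x_0\ne0$. Otherwise, apply $u=0$ and start the clock at the first nonzero state. Define
\[
 \kappa=(16\alpha)^2,\qquad\eta=\frac1{3\log\kappa},\qquad q=\frac{16}{\kappa^2},\qquad\delta_k=2^k|x_0|,\qquad f_k=\kappa n\delta_k.
\]
Let $k_t$ be the least $k\ge0$ with $e_t((-1)^kI)\le\delta_k$, and put $B_t=(-1)^{k_t}I$. Then $k_t$ is nondecreasing and $\delta_{k_t}\le4e_t$. The policy is $u_t=-B_tp_t$, where $p_t$ is a prediction of $y_t:=x_{t+1}-B_tu_t$. Thus $x_{t+1}=y_t-p_t$. Call $t$ \emph{quiet} if $|x_t|\le f_{k_t}$, and \emph{loud} otherwise.

At a quiet time, $p_t$ is the projection of $Kx_t$ on the ball $\{|y|\le\alpha|x_t|\}$, after which $K$ is replaced by $K+(y_t-Kx_t)x_t^\top/f_{k_t}^2$. The matrix $K$ is set to zero initially and whenever $k_t$ changes.

At a loud time $t$, there is one predictor for each $s\le t$ such that all of $[s,t]$ is loud. Let
\begin{align*}
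 \lambda_s&=\frac{|x_s|^2}{\kappa^2\alpha^2n},&
 v_{st}&=\Big(\lambda_sI+\sum_{j=s}^{t-1}x_jx_j^\top\Big)^{-1}x_t,\qquad h_{st}=x_t^\top v_{st},\\
 c_{st}&=\sum_{j=s}^{t-1}(x_{j+1}-B_tu_j)\,x_j^\top v_{st},&
 R_{st}^2&=\Big(1+\frac1n\Big)\alpha^2\max\left\{\lambda_s(1+h_{st}),\,q|x_t|^2\right\}.
\end{align*}
Choose $p_t$ by Theorem~\ref{thm:minmax}, with $D=\{|y|\le2\alpha|x_t|\}$, centers $c_{st}$, radii $R_{st}$ and weights $\omega_{st}$. The hypotheses hold since $\eta\le1/4$, $\kappa^\eta=e^{1/3}<7/5$ and $\kappa R_{st}\ge4\alpha|x_t|$. Write $Y_{st}$ for the sets in that theorem and $g_{st}$ for the values $g_s(y_t)$. The weights are given by $\omega_{ss}=1$ and $\omega_{s,t+1}=e^{-1/(6n)}g_{st}\omega_{st}$. By induction, every loud time satisfies
\begin{align}
 \sum_s\omega_{st}\le\big(1-e^{-1/(6n)}\big)^{-1}\le7n.\label{eq:weights}
\end{align}

\begin{prp}\label{prp:run}
Suppose that $1\le s\le t$, $k_t\le k$, $|x_{s-1}|\le f_k$ and $|x_\tau|>f_k$ for all $\tau\in[s,t]$. Then $|x_s|\le4\alpha f_k$ and
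\[
 \sum_{\tau=s}^t|x_\tau|^2\le H^2|x_s|^2,\qquad H:=e\sqrt{n+2}\,\kappa^{3/2}(14n)^{1/\eta}\alpha^n.
\]
\end{prp}
\begin{proof}
All of $[s,t]$ is loud. Since $e_t\le\delta_k$ and $|u_\tau|\le2\alpha|x_\tau|$, we have $|x_{\tau+1}|\le3\alpha|x_\tau|+\delta_k$ for $\tau<t$. Hence $|x_s|\le4\alpha f_k$, and for $\tau\in[s,t)$,
\begin{align}
 |x_{\tau+1}|\le\kappa R_{s\tau},\qquad\delta_k^2\le\alpha^2\lambda_s/n,\qquad\lambda_s\le q|x_\tau|^2/n.\label{eq:three}
\end{align}

We first show that $y_\tau\notin Y_{s\tau}$ for at most one $\tau\in[s,t)$. Suppose that $e_{\tau+1}(B_\tau)\le\delta_k$, attained by a matrix $A$ with residuals $w$. With $v=v_{s\tau}$,
\[
 y_\tau-c_{s\tau}=\lambda_sAv-\sum_{j=s}^{\tau-1}w_jx_j^\top v+w_\tau,\qquad
 h_{s\tau}=\lambda_s|v|^2+\sum_{j=s}^{\tau-1}(x_j^\top v)^2.
\]
By Cauchy--Schwarz, $|y_\tau-c_{s\tau}|^2\le(\alpha^2\lambda_s+\delta_k^2)(1+h_{s\tau})\le R_{s\tau}^2$. Also $|y_\tau|\le\alpha|x_\tau|+\delta_k\le2\alpha|x_\tau|$, so $y_\tau\in Y_{s\tau}$. A failure at $\tau$ thus implies $e_{\tau+1}(B_\tau)>\delta_k$, and the sign $B_\tau$ cannot be selected again in $(\tau,t]$. Two failures would exclude both signs at time $t$.

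Put $m=t-s$. By \eqref{eq:weights}, $\prod_{\tau=s}^{t-1}g_{s\tau}\le7ne^{m/(6n)}$. Allowing for one failure by means of \eqref{eq:three}, we get
\begin{align}
 \prod_{\tau=s}^{t-1}\frac{|x_{\tau+1}|}{R_{s\tau}}\le\kappa(14n)^{1/\eta}\kappa^{m/(2n)}.\label{eq:regret}
\end{align}
Next, let $\mathcal J$ consist of those $\tau\in[s,t)$ with $\lambda_s(1+h_{s\tau})>q|x_\tau|^2$. Applying \eqref{eq:det} with $L=1$ and with $L=1/q$, and using \eqref{eq:three}, gives
\[
 \prod_{\tau\in\mathcal J}\frac{\lambda_s(1+h_{s\tau})}{|x_\tau|^2}\le\Big(1+\frac1n\Big)^{|\mathcal J|}q^{(|\mathcal J|-n)_+}.
\]
Each $\tau\notin\mathcal J$ contributes a factor $q$, so
\begin{align}
 \prod_{\tau=s}^{t-1}\frac{R_{s\tau}}{|x_\tau|}\le\Big(1+\frac1n\Big)^m\alpha^m\Big(\frac4\kappa\Big)^{(m-n)_+}.\label{eq:radii}
\end{align}
The number $\beta=(1+1/n)\alpha\kappa^{1/(2n)}\ge1$ satisfies $\beta^n\le e\sqrt\kappa\,\alpha^n$ and $4\beta/\kappa\le1/2$. Multiplying \eqref{eq:regret} and \eqref{eq:radii} therefore yields
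\[
 |x_t|\le e\kappa^{3/2}(14n)^{1/\eta}\alpha^n\,2^{-(t-s-n)_+}|x_s|.
\]
The same bound holds at every time in $[s,t]$. Summing the squares completes the proof.
\end{proof}

\begin{thm}[Upper bound]\label{thm:upper}
For $\alpha\ge1$, the policy above has gain $\alpha^n(2\alpha)^{C\log(2n)}$.
\end{thm}
\begin{proof}
Fix $T$, and consider a nonempty interval $[b,b']=\{t\le T:k_t=k\}$. Let $A$ attain $e_{b'}(B_{b'})\le\delta_k$, with residuals $w$, and let $Q$ be the set of quiet times in $[b,b')$. For $t\in Q$ put $d_t=(A-K)x_t$. The update increases $f_k^2\|A-K\|_F^2$ by at most
\[
 -2d_t^\top(d_t+w_t)+|d_t+w_t|^2=|w_t|^2-|d_t|^2,
\]
which is the $H_\infty$ inequality for the LMS algorithm \cite{HSK96}. Hence $\sum_Q|d_t|^2\le n\alpha^2f_k^2+\delta_k^2$. The projection does not increase the distance to $Ax_t$, so $|x_{t+1}|\le|d_t|+|w_t|$ and
\[
 \sum_{t\in Q}|x_{t+1}|^2\le(\sqrt n\,\alpha f_k+2\delta_k)^2\le4n\alpha^2f_k^2.
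\]
Cut $[b,b']$ after each quiet time. Each piece consists of a possibly empty run of loud times, followed by at most one quiet time. By Proposition~\ref{prp:run}, a piece starting at $t+1$ with $t\in Q$ has energy at most $(H^2+1)|x_{t+1}|^2$. If the first piece has a loud run, extend the run backwards for as long as $|x_\tau|>f_k$. Since $|x_0|\le f_k$, the proposition applies, and the first piece has energy at most $(H^2+1)(4\alpha f_k)^2$. The energy on $[b,b']$ is thus at most $40n\alpha^2H^2f_k^2$.

Sum over $k\le k_T$ and use $f_{k_T}\le4\kappa ne_T$. This gives \eqref{eq:gain} with $\gamma=30n^{3/2}\alpha\kappa H$. The claim follows because $(14n)^{1/\eta}=\kappa^{3\log(14n)}$ and $\kappa\le(2\alpha)^8$.
\end{proof}

\begin{rmk}
Only $\|A\|\le\alpha$ was used. If $e_t(B)$ is defined by minimizing over that ball, Theorem~\ref{thm:upper} holds for the whole ball. The lower bounds carry over by inclusion.
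\end{rmk}

The second upper bound in (ii) is obtained by certainty equivalence.

\begin{thm}\label{thm:ce}
For $\alpha\ge1$, the policy $u_t=-\hat B_t\hat A_tx_t$ has gain $C\sqrt n\,(3\alpha)^n$.
\end{thm}
\begin{proof}
The cases $T=0$ and $e_T=0$ are trivial. Otherwise rescale the trajectory so that $e_T=1$, and let $(A,B)=(\hat A_T,\hat B_T)$ have residuals $w$. Let $\tau$ be the last $t<T$ with $\hat B_t=-B$, or $\tau=0$ if there is none. Let $w'$ be the residuals of $(\hat A_\tau,\hat B_\tau)$. Since $|u_t|=\alpha|x_t|$, the parallelogram law applied to $x_{t+1}\pm u_t$ gives
\begin{align}
 |x_{t+1}|^2\le\alpha|x_t|(|w_t|+|w'_t|)+\tfrac12(|w_t|^2+|w'_t|^2),\qquad-1\le t<\tau.\label{eq:par}
\end{align}
So $S:=\sum_{t\le\tau}|x_t|^2$ satisfies $S\le2\alpha\sqrt S+1$, that is, $\sqrt S\le\gamma_*\le3\alpha$.

Put $\zeta_t=|x_t|^2/9$. We claim that for $s=\tau$ or $s=\tau-1$,
\begin{align}
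 \prod_{t=s}^{\tau+1}(1+\zeta_t)\le C\det\Big(I+\alpha^2\sum_{t=s}^{\tau}x_tx_t^\top\Big).\label{eq:start}
\end{align}
If $|x_\tau|\le2$, take $s=\tau$ and use $|x_{\tau+1}|\le2\alpha|x_\tau|+1$. Otherwise $\tau\ge1$, and \eqref{eq:par} gives $|x_\tau|^2\le3\alpha|x_{\tau-1}|$. Write $x_\tau=cx_{\tau-1}+r$ with $r\perp x_{\tau-1}$, so that $|c|\le3\alpha/|x_\tau|$. The matrix $M=A+\hat A_\tau$ satisfies $x_{\tau+1}=Mx_\tau+w_\tau$ and $|Mx_{\tau-1}|=|2x_\tau-w_{\tau-1}-w'_{\tau-1}|\le3|x_\tau|$. Hence $|x_{\tau+1}|\le12\alpha\max\{1,|r|\}$. If $|r|\le1$, then $s=\tau$ works. If $|r|>1$, then $s=\tau-1$ works, because the determinant is at least $\alpha^4|x_{\tau-1}|^2|r|^2$ and $|x_\tau|\le3\alpha\min\{1,|x_{\tau-1}|\}$.

Use this $s$ and $\lambda=\alpha^{-2}$ in \eqref{eq:h}. For $\tau<t<T$, \eqref{eq:two} gives $|x_{t+1}|\le\sqrt{8h_t}+|w_t|$, so $1+\zeta_{t+1}\le(1+h_t)e^{|w_t|^2}$. Combining this with \eqref{eq:start}, the matrix determinant lemma and \eqref{eq:det}, we get for $\tau<N\le T$
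\[
 \prod_{t=s}^N(1+\zeta_t)\le\Lambda\sum_{j=0}^nE_j,\qquad\Lambda:=C(3\alpha)^{2n},
\]
where $E_j$ is the $j$th elementary symmetric polynomial in $\zeta_s,\ldots,\zeta_{N-1}$. As $\sum_{j\ge0}E_j=\prod_{t=s}^{N-1}(1+\zeta_t)$, it follows that $\zeta_N\le\Lambda$. Together with the bound on $S$, this shows that $\zeta_t\le\Lambda$ for all $t\le T$. Now take $N=T$ and sum the inequalities $E_1E_j\le(j+1)E_{j+1}+j\Lambda E_j$ over $0\le j\le n$. The result is $E_1\le(2n+1)\Lambda$, so $\sum_{t\le T}|x_t|^2\le S+9(2n+2)\Lambda$.
\end{proof}

\section{Example}
One of the simulations in \cite{R25} has $\alpha=1$ and $n=100$, for which $\gamma_*\approx2.41$. Inequality \eqref{eq:lower} fails for $\gamma=21$ and $m=90$, so $\gamma_{100}(1)\ge21$. Proposition~\ref{prp:det} gives $\bar\gamma_{100}(1)>64$. The threshold $\gamma_*$ can fail already in the plane: for $n=2$ and $\alpha=3$, \eqref{eq:lower} requires $\gamma>1+9/\sqrt2>7.3$, whereas $\gamma_*<6.2$.

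\section{Conclusions}
An unknown state matrix costs roughly as much as leaving the loop open for $n$ steps. For deterministic policies and $\alpha\le1+O(1/n)$ this is asymptotically exact, even though the input sign and the disturbance level are also unknown. For fixed $\alpha>1$ it holds up to a factor polynomial in $n$, for randomized policies too. We have not solved the Bellman equation for $n\ge2$. It remains open whether the polynomial factor can be removed, and whether randomization lowers the order of the gain at $\alpha=1$.

\section{Appendix: The Value at $\gamma_*$}
We prove Theorem~\ref{thm:main}(iv). Let $\gamma=\gamma_*$, so that $\gamma^2-1=2\alpha\gamma$, and put $c=\gamma^2/(\gamma^2-1)$.

The lower bound uses the recursion $\theta_0=0$, $\theta_{j+1}=1+\gamma^2\alpha^2/(\gamma^2-\theta_j)$ from \cite{R25}. This sequence increases to the unique fixed point $(\gamma^2+1)/2$. Fix $N\ge1$. Let $A/\alpha$ be Haar distributed and let $B=\pm I$ with equal probabilities, independently. At each time $t<N$, unless it has already stopped, the maximizer puts $j=N-1-t$ and chooses $w_t$ so that
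\[
 x_{t+1}=\begin{cases}\gamma^2Ax_t/(\gamma^2-\theta_j)&\text{with probability }\gamma^{-2}\text{, and continues,}\\ c(Ax_t+Bu_t)&\text{with probability }1/c\text{, and stops.}\end{cases}
\]
After stopping, and from time $N$ on, $w=0$. Until the stop, states and inputs do not depend on $B$.

Conditionally on $A$, $\xi$ and no stop before $t$, the expected remaining cost is at least $\theta_{N-t}|x_t|^2$. Indeed, by backward induction it is at least
\[
 |x_t|^2+\frac1{\gamma^2}\Big(\frac{\gamma^2\theta_j\alpha^2}{\gamma^2-\theta_j}|x_t|^2-\gamma^2|u_t|^2\Big)+\frac1c\cdot c\left(\alpha^2|x_t|^2+|u_t|^2\right)=\theta_{j+1}|x_t|^2.
\]
This count omits $|x_2|^2$ when the stop occurs at $t=0$. Condition on that event, and let $r_1$ be the component of $x_1$ orthogonal to $x_0$. As in the proof of Theorem~\ref{thm:lower},
\[
 \E|x_2|^2\ge\alpha^2\E|r_1|^2\ge c^2\alpha^4\,\frac{n-1}{n}\,|x_0|^2.
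\]
The event has probability $1/c$, and $c>1$. Letting $N\to\infty$ gives the inequality in (iv).

For $n=1$, equality is attained by periodic feedback, a classical tool for simultaneous stabilization \cite{KPT85}. Let $u_t=\xi(-1)^t\alpha x_t$, where $\xi=\pm1$ is a fair coin. For every model, the closed loop coefficient alternates between $0$ and $2A$, and both phases are equally likely. Put $V_t=|x_t|^2$ before a step with coefficient $0$, and $V_t=\gamma^2|x_t|^2$ before the other steps. Since
\[
 \max_w\left(|2Ax+w|^2-\gamma^2|w|^2\right)=4c\alpha^2|x|^2=(\gamma^2-1)|x|^2,
\]
both kinds of step satisfy $|x_t|^2-\gamma^2|w_t|^2+V_{t+1}\le V_t$. Hence $J_\mu(x_0)\le\E V_0=(\gamma^2+1)|x_0|^2/2$.\hfill$\Box$

\begin{thebibliography}{99}
\bibitem{CGHM21} X. Chen, U. Ghai, E. Hazan and A. Megretski. Robust online control with model misspecification. arXiv:2107.07732, 2021.
\bibitem{CH21} X. Chen and E. Hazan. Black-box control for linear dynamical systems. In \emph{Conference on Learning Theory}, pages 1114--1143, 2021.
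\bibitem{DEM26} M. Derezi\'nski, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{HSK96} B. Hassibi, A. H. Sayed and T. Kailath. $H^\infty$ optimality of the LMS algorithm. \emph{IEEE Transactions on Signal Processing}, 44(2):267--280, 1996.
\bibitem{HS09} E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. In \emph{International Conference on Machine Learning}, 2009.
\bibitem{H26} D. Ho. Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651, 2026.
\bibitem{KPT85} P. P. Khargonekar, K. Poolla and A. Tannenbaum. Robust control of linear time-invariant plants using periodic compensation. \emph{IEEE Transactions on Automatic Control}, 30(11):1088--1096, 1985.
\bibitem{LW82} T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics}, 10(1):154--166, 1982.
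\bibitem{R25} A. Rantzer. On minimax optimal dual control for fully actuated systems. arXiv:2511.22753, 2025.
\bibitem{R26} A. Rantzer. Minimax optimal dual control --- The single input case. arXiv:2604.18550, 2026.
\bibitem{V04} G. Vinnicombe. Examples and counterexamples in finite $L_2$-gain adaptive control. In \emph{Proceedings of MTNS}, Leuven, 2004.
\end{thebibliography}
\end{document}
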